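# Optimal Worst-Case Speed of Linear Gossip with $m$ Registers and a Common Update Rule

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper determines how the mean-square speed of randomized pairwise gossip depends on the number $m$ of registers per node, when nodes call uniformly random neighbors and all follow the same linear time-invariant rule. For each fixed $m$, the best time constant achievable on the worst $n$-node graph is of order $n^{2m/(2m-1)}$ calls per node. The lower bound concerns convergence from arbitrary register contents. It holds even if the rule is tuned to the graph and the nodes have exact clocks and exchange all their registers. The upper bound is attained by a rule that depends only on $n$ and $m$, sends one number each way per call, and uses no clock. Thus no fixed number of registers gives square-root acceleration within this class. We also show that on the same hard graph, for $m$ up to a constant fraction of $n$, shift-registers of length $m$ are faster than ordinary gossip by a factor of at most $O(m)$.

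## I. INTRODUCTION

Averaging is a basic task in networks of simple devices, and randomized gossip [1] is one of the easiest ways to perform it: from time to time each node calls a random neighbor, and the two replace their values by their mean. On a badly connected graph with $n$ nodes, however, each node needs about $n^2$ calls to reduce the error by a constant factor. In [2], a quadratic lower bound is proved for smooth synchronous algorithms that keep one number per node, and it is asked how much can be gained by keeping more. When every link is used in every round, a second register replaces the spectral gap by its square root [3], and a time constant of $O(n)$ rounds is achievable on every graph [4].

Much less is known for randomized pairwise communication. Cao, Spielman and Yeh [5] place a shift-register at each node and observe that longer registers give larger speedups. Liu, Anderson, Cao and Morse [6], [7] find the best rate in expectation for two registers and symmetric probabilities. They prove mean-square convergence for restricted parameters, and give a necessary condition for longer registers. Other accelerated schemes use a global iteration counter [8], [9]. The continuized algorithm of [10] uses two registers and a shared clock. To our knowledge it has the best published mean-square guarantee in this setting, which is of order $n^{3/2}$ calls per node in the worst case. In stochastic optimization, lower bounds are known for particular methods with one momentum buffer [11], [12]. For an infinite-dimensional model, [13] shows that stationary finite memory does not change the exponent of convergence, while [14] shows that infinite memory does.

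The main result of this paper gives the worst-case value of every additional register. Suppose that neighbors are chosen uniformly and all nodes follow one linear time-invariant rule with $m$ registers. For fixed $m$, the optimal worst-case time constant of mean-square convergence from arbitrary register contents is
$$\Theta\big(n^{2m/(2m-1)}\big),\qquad\text{that is,}\quad n^2,\ n^{4/3},\ n^{6/5},\ n^{8/7},\ \dots$$
In particular, three registers without clocks are polynomially faster in the worst case than every tuning of the algorithm in [10]. Our optimal rule uses several momenta with geometrically spaced decay rates, an idea taken from [14], [15]. Section II defines the rules and their rates. Section III derives a necessary condition for mean-square convergence, deduces the lower bound and a stronger one for shift-registers, and then constructs the optimal rule.

## II. GOSSIP ALGORITHMS

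Let $\mathbb G$ be a connected graph on $\{1,\dots,n\}$ with degrees $d_i$. Let $P=[p_{ij}]$ be a stochastic matrix such that $p_{ij}+p_{ji}>0$ exactly on the edges. Node $i$ calls node $j$ at the points of a Poisson process of rate $p_{ij}$, and these processes are independent. The sequence of calls is that of [1], [6], and one unit of time contains $n$ calls on average. Gossip is *uniform* if $p_{ij}=1/d_i$ on all edges. We write $'$ for transpose and $e_i$ for unit coordinate vectors, and put
$$b_{ij}=e_i-e_j,\qquad L=\sum_{i,j}p_{ij}b_{ij}b_{ij}'.$$
The smallest positive eigenvalue of $L$ is denoted by $\lambda_*$.

Node $i$ stores a vector $z_i\in\mathbb R^m$, whose first entry $x_i$ is its estimate. An *$m$-register rule* consists of real $m\times m$ matrices $A_0,A_1,A_2,B_1,B_2$. Between calls, $\dot z_i=A_0z_i$. When $i$ calls $j$,
$$z_i\leftarrow z_i+A_1z_i+B_1(z_j-z_i),\qquad z_j\leftarrow z_j+A_2z_j+B_2(z_i-z_j).\tag{1}$$
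So that agreement can persist, we require a vector $v$ with first entry $1$ and $A_0v=A_1v=A_2v=0$. The matrices may depend on $\mathbb G$ and $P$, but not on the node or the time. If $A_0=0$, no clock is needed. The rule *computes the average* if, from $z_i(0)=x_i(0)v$, every $x_i(t)$ tends in mean square to $x_{\rm ave}=\frac1n\sum_ix_i(0)$.

Let $\mathcal K$ be the subspace of states $z\in\mathbb R^{nm}$ in which all estimates are equal and which are changed neither by the flow nor by any possible call. The *rate* $r$ of the rule is the supremum of the $\rho>0$ such that
$$E[\operatorname{dist}(z(t),\mathcal K)^2]=O(e^{-\rho t})\quad\text{for every }z(0).$$
We set $r=0$ if there is no such $\rho$. This is the second-moment counterpart of the spectral criterion in [6]. The quantity to be determined is
$$\tau_m(n)=\max_{\mathbb G}\ \inf\ 1/r .$$
Here $\mathbb G$ ranges over connected $n$-node graphs with uniform gossip, and the infimum is over the $m$-register rules that compute the average on $\mathbb G$.

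Ordinary gossip has $m=1$ and $B_1=B_2=\frac12$, and its rate is at least $\lambda_*/2$. The algorithm of [10] is a two-register rule with $A_0\ne0$. In the *shift-register algorithm* of [5], node $i$ performs
$$z_{i1}\leftarrow\frac{\omega_1}{2}(z_{i1}+z_{j1})+\sum_{k=2}^m\omega_kz_{ik},\qquad z_{ik}\leftarrow z_{i(k-1)}\quad(k\ge2),\tag{2}$$
and node $j$ does likewise, where $\sum_k\omega_k=1$. This is (1) with $A_0=0$, $B_1=B_2=\frac{\omega_1}2e_1e_1'$, and $I+A_1=I+A_2$ equal to the companion matrix with first row $(\omega_1,\dots,\omega_m)$.

## III. ANALYSIS

For a given rule, put $A=A_0+A_1+A_2$, $B=B_1+B_2$, $M_\lambda=A-\lambda B$, and
$$\chi(s,\lambda)=\det(sI-M_\lambda),\qquad T_\lambda(s)=\frac{\lambda\,\partial_\lambda\chi(s,\lambda)}{\chi(s,\lambda)}=\lambda\operatorname{tr}[(sI-M_\lambda)^{-1}B].$$
For a rational function $f$, write $\|f\|^2=\frac1{2\pi}\int_{\mathbb R}|f(\mathrm i\xi)|^2d\xi$.

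### A. A Necessary Condition for Convergence of Second Moment

We build one graph with bottlenecks at all scales. A *$d$-block* is the complete graph $K_{d+1}$ with two disjoint edges removed. The four endpoints of the removed edges are its *ports*, and the other $d-3$ nodes are *inner*.

Let $n\ge192$. For each power of two $d$ with $16\le d\le n/6$, take two $d$-blocks and a *hub* adjacent to their eight ports. Join the hubs in a path, and add leaves to each hub until its degree is $d$. This uses at most $3d$ nodes for each $d$, hence at most $n$ in all. Attach the remaining nodes as a path to one leaf. Call the result $\mathbb G_n$. Under uniform gossip, $p_{ij}=p_{ji}=1/d$ on every edge that meets a $d$-block.

*Lemma 1:* There is a finite set $\Lambda$, depending only on $n$, whose largest element is in $[\frac1{100},1]$, whose consecutive elements have ratios in $[3,5]$, and whose smallest element is $\epsilon\le576/n^2$, with the following property. If a rule has rate $r>0$ for uniform gossip on $\mathbb G_n$, then for every $\lambda\in\Lambda$:

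(a) each nonzero root of $\chi(\cdot,\lambda)$ has real part at most $-r/2$;

(b) $e_1'(sI-M_\lambda)^{-1}v$ has no pole at $s=0$;

(c) $\|T_\lambda\|^2\le768(\operatorname{rank}B)^2\sqrt\lambda$.

*Proof:* Fix $d$. Let $f_1\in\mathbb R^n$ be the unit vector that is a positive constant on the ports of the first $d$-block, the opposite constant on those of the second, and zero elsewhere. Define $f_2$ in the same way on the inner nodes, and let $F=[f_1\ f_2]$.

The edges meeting the two blocks are of four types: hub–port, port–inner, port–port and inner–inner. The unweighted Laplacian of each type preserves the range of $F$, because the two blocks cancel at the hub. In the basis $f_1,f_2$, these Laplacians are respectively $aa'$, $gg'$, $0$ and $0$, where
$$a=(1,0)',\qquad g=(\sqrt{d-3},-2)'.$$
The matrix $H=(aa'+gg')/d$ has trace $1+2/d$ and determinant $4/d^2$. Its larger eigenvalue $\bar\lambda$ lies in $(1,1+2/d)$, and its smaller one is $\lambda=4/(d^2\bar\lambda)$. Let $\Lambda$ consist of these smaller eigenvalues as $d$ varies. The largest $d$ exceeds $n/12$, so $\Lambda$ has the stated form.

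Let $\phi,\psi$ be unit eigenvectors for $\lambda,\bar\lambda$, and set
$$\vartheta=(a'\psi)^2/(g'\psi)^2,\qquad S=aa'-\vartheta gg'.$$
From $(a'\psi)^2+(g'\psi)^2>d$ we get $\vartheta\le1/(d-1)$. From $1-2/d=a'Ha\ge1-(a'\phi)^2$ we get $(a'\phi)^2\ge2/d$. Also $(g'\phi)^2\le d\lambda\le4/d$. Hence
$$\psi'S\psi=0,\qquad\phi'S\phi\ge1/d.\tag{3}$$

Give the four edge types, in the order listed, the weights
$$\sigma_{ij}=\sigma_{ji}=1,\quad-\vartheta,\quad\frac{(d-3)\vartheta-1}2,\quad\frac{4\vartheta}{d-4}.$$
These weights sum to zero at every node of the blocks. Their squares sum to at most $6$ per block, so the sum of $\sigma_{ij}^2/p_{ij}$ over ordered pairs is at most $24d$.

Let $y=(F'\otimes I)z$, and let $\Delta_{ij}$ be the jump of $y$ when $i$ calls $j$. The expected rate of change of $y$ is $My$, where $M=I\otimes A-H\otimes B$. Since the weights sum to zero at block nodes, the terms with $A_1,A_2$ cancel in the weighted sum of jumps:
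$$\sum_{i,j}\sigma_{ij}\Delta_{ij}=-Ny,\qquad N=S\otimes B.\tag{4}$$

Both $M$ and $N$ vanish on $K=(F'\otimes I)\mathcal K$. So does the functional $\phi'\otimes e_1'$, because $F'\mathbf 1=0$. Let $\tilde y,\tilde M,\tilde N$ be the induced objects on $\mathbb R^{2m}/K$, which we identify with $K^\perp$. We have $\|\tilde y\|\le\operatorname{dist}(z,\mathcal K)$ and $E\tilde y(t)=e^{t\tilde M}\tilde y(0)$. Thus the eigenvalues of $\tilde M$ have real part at most $-r/2$, which gives (a). Moreover $e_1'e^{tM_\lambda}v=(\phi'\otimes e_1')e^{tM}(\phi\otimes v)$ decays exponentially, which gives (b).

For (c), choose a bounded random initial state such that $X(t)=E[\tilde y\tilde y']$ has $X(0)=I$. By (4) and the Cauchy–Schwarz inequality,
$$\dot X=\tilde MX+X\tilde M'+\sum_{i,j}p_{ij}E[\tilde\Delta_{ij}\tilde\Delta_{ij}']\succeq\tilde MX+X\tilde M'+\frac{\tilde NX\tilde N'}{24d}.$$
The integral $\bar X=\int_0^\infty X\,dt$ is finite and positive definite. Integrating the inequality gives
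$$\tilde N\bar X\tilde N'\preceq-24d(\tilde M\bar X+\bar X\tilde M').$$
Multiply by $e^{t\tilde M}$ on the left and by its transpose on the right, and integrate again. For $G_t=\bar X^{-1/2}e^{t\tilde M}\tilde N\bar X^{1/2}$, this yields $\int_0^\infty G_tG_t'dt\preceq24d\,I$.

All the $G_t$ have the same kernel. Let $\Pi$ be the orthogonal projection onto its orthogonal complement, and let $k\le2\operatorname{rank}B$ be the rank of $\Pi$. Then
$$(\operatorname{tr}G_t)^2=(\operatorname{tr}\Pi G_t)^2\le k\operatorname{tr}(\Pi G_tG_t'\Pi),$$
so $\int_0^\infty(\operatorname{tr}G_t)^2dt\le24dk^2$. By (3),
$$\operatorname{tr}G_t=\operatorname{tr}(e^{tM}N)=(\phi'S\phi)\operatorname{tr}(e^{tM_\lambda}B).$$
Parseval's identity now gives $\|T_\lambda\|^2\le24k^2d^3\lambda^2$. Since $d^3\lambda^{3/2}\le8$, (c) follows. ∎

To use (c), we need a classical fact about rational functions.

*Lemma 2:* Let $s_1,\dots,s_N$ have negative real parts, and let $f(s)\prod_l(s-s_l)$ be a polynomial of degree less than $N$. Then
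$$|f(0)|^2\le2\|f\|^2\sum_l|\operatorname{Re}(1/s_l)|.$$

*Proof:* The Takenaka–Malmquist functions
$$\varphi_l(s)=\frac{\sqrt{2|\operatorname{Re}s_l|}}{s-s_l}\prod_{k<l}\frac{s+\bar s_k}{s-s_k}$$
form an orthonormal basis of the space of such $f$ [16]. They satisfy $|\varphi_l(0)|^2=2|\operatorname{Re}(1/s_l)|$. Expand $f$ in this basis and apply the Cauchy–Schwarz inequality. ∎

### B. Lower Bound for $m$ Registers

Square-root acceleration requires the mean dynamics to behave like a wave equation, with frequency proportional to $\sqrt\lambda$. We show that if this behavior lasts over a long range of frequencies, the waves are too lightly damped to satisfy Lemma 1(c). A polynomial of degree $m$ provides at most $m-1$ such ranges.

In this subsection, $m$ is fixed, $n$ is sufficiently large in terms of $m$, and the rule has rate $r>0$ on $\mathbb G_n$. The constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $m$.

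We first remove the roots at zero. Write $\chi=s^k\chi_1$ with $\chi_1(0,\cdot)\not\equiv0$. Write the function in Lemma 1(b) as $\nu/\chi$, where $\nu(s,\lambda)$ is a polynomial of degree less than $m$. By (b), $s^k$ divides $\nu(\cdot,\lambda)$ for all $\lambda\in\Lambda$. As $|\Lambda|\ge m$, it divides $\nu$. At $\lambda=0$ the function equals $1/s$, since $Av=0$. Therefore $\chi_1(0,0)=0$.

Replace $\chi$ by $\chi_1$, which leaves $T_\lambda$ unchanged. Delete from $\Lambda$ the at most $m$ roots of $\chi_1(0,\cdot)$, and let $\epsilon\lesssim n^{-2}$ now denote the smallest remaining element. Every number in $[\epsilon,1]$ is still within a factor $O(1)$ of an element of $\Lambda$. We have
$$\chi(s,\lambda)=\sum_{j+k\le m}c_{jk}s^j\lambda^k,\qquad c_{00}=0,$$
with $\chi$ monic in $s$. For $\lambda\in\Lambda$, all its roots have real part at most $-r/2$.

In the manner of the Newton polygon, define for $\xi>0$
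$$D(\xi)=\max_j|c_{j0}|\xi^j,\qquad\ell(\xi)=\min_{k\ge1,\ c_{jk}\ne0}\Big(\frac{D(\xi)}{|c_{jk}|\xi^j}\Big)^{1/k},$$
$$\chi_\xi(s,\mu)=\chi(\xi s,\ell(\xi)\mu)/D(\xi).$$
All coefficients of $\chi_\xi$ have modulus at most $1$. Modulus $1$ is attained by a monomial free of $\mu$, and also by a monomial containing $\mu$.

*Lemma 3:* There are $\xi_0,\xi_1$ with $r/2\le\xi_0<\xi_1\lesssim1$ such that $\ell(\xi_0)\lesssim\epsilon$, $\ell(\xi_1)=1$, and $\epsilon\le\ell\le1$ on $[\xi_0,\xi_1]$.

*Proof:* Let $\xi=r/2$ and $\mu=\epsilon/\ell(\xi)$. The polynomial $\chi_\xi(\cdot,\mu)$ has no root in the open unit disc, so its coefficients are at most $2^m$ times its constant term in modulus. If $\mu\le1$, the constant term has modulus at most $m\mu$, and some coefficient has modulus at least $1-m\mu$. In all cases, therefore, $\ell(r/2)\le C_1\epsilon$ with $C_1=m(2^m+1)$.

Next suppose that $\ell(\xi)\le1$. Then $G=\max_{j,k}|c_{jk}|\xi^j$ is attained with some $k\ge1$. Hence the polynomial $\lambda\partial_\lambda\chi(\mathrm i\xi t,\lambda)$ in $(t,\lambda)$ has a coefficient of modulus at least $G$. The $m+1$ largest elements of $\Lambda$ are at distances $\gtrsim1$ from each other. By Lagrange interpolation in $\lambda$ and equivalence of norms on polynomials in $t$, one of them satisfies
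$$\int_0^1|\lambda\partial_\lambda\chi(\mathrm i\xi t,\lambda)|^2dt\gtrsim G^2.$$
Since $|\chi(\mathrm i\xi t,\lambda)|\lesssim G$ for $t\in[0,1]$, we get $\|T_\lambda\|^2\gtrsim\xi$. Lemma 1(c) gives $\xi\lesssim1$.

For large $n$ we have $C_1\epsilon<1$. As $\ell$ is continuous, we may take $\xi_1$ to be the first point after $r/2$ with $\ell=1$, and $\xi_0$ to be the last point before $\xi_1$ with $\ell=C_1\epsilon$. ∎

Divide $[\xi_0,\xi_1]$ into intervals on each of which a single index $j$ attains the maximum in $D$. Each $j$ needs at most one interval. On such an interval, $\log\ell$ is a concave piecewise affine function of $\log\xi$. Call its maximal intervals of constant slope *pieces*.

There are $O(1)$ pieces. Each has a slope $\theta=(j-j_1)/k$ with integers $j_1\ge0$ and $1\le k\le m$. Slope $2$ requires $j\ge2$, and by concavity it occurs at most once for each $j$. Thus **at most $m-1$ pieces have slope $2$**. Put $h(\xi)=\ell(\xi)/\xi^2$, which is constant on each of these pieces.

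*Lemma 4:* Let a piece have slope $\theta>1$, and let $R$ be the ratio of its endpoints. If $\theta\ne2$, then $R\lesssim1$. If $\theta=2$, then $R\lesssim1+h$.

*Proof:* We may assume that $R$ exceeds a large constant. Since $\theta>1$, the piece contains a point $\xi$, within a factor $O(1)$ of its geometric midpoint, at which $\lambda=\ell(\xi)\in\Lambda$.

Along the piece, the coefficient of $s^a\mu^b$ in $\chi_\xi$ is proportional to $\xi^{a+\theta b-j}$, and it has modulus at most $1$ at both ends. A nonzero exponent $a+\theta b-j$ has modulus at least $1/m$, and at least $1$ if $\theta=2$. So at the chosen point,
$$\chi_\xi=Q+O(\delta)\quad\text{coefficientwise},$$
where $Q$ consists of the terms with $a+\theta b=j$. Here $\delta=R^{-1/2}$ if $\theta=2$, and $\delta=R^{-1/(2m)}$ otherwise.

Put $q=\chi_\xi(\cdot,1)$ and $q_0=Q(\cdot,1)$. All roots of $q$ have negative real part. The polynomial $q_0$ has leading term $\pm s^j$. Its other coefficients have modulus at most $1$, with equality for one of them. Hence the largest modulus of a root of $q_0$ lies in $[1/m,2]$. If $u$ is the numerator of $\theta$ in lowest terms, the roots of $q_0$, with multiplicities, are invariant under rotation by $2\pi/u$.

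If $\theta\ne2$, then $u\ge3$, so $q_0$ has a root with real part at least $1/(2m)$. Surround it by a circle in the right half-plane at distance $\gtrsim1$ from all roots of $q_0$. For small $\delta$, Rouché's theorem puts a root of $q$ inside this circle, a contradiction.

Now let $\theta=2$. Choose $\varrho\in[\frac1{4m},\frac1{2m}]$ at distance $\gtrsim1$ from the moduli of the roots of $q_0$. The annulus $\mathcal A=\{\varrho\le|s|\le3\}$ contains $N\ge1$ of these roots, and their sum is zero. On a neighborhood $\mathcal V$ of $\partial\mathcal A$ of width $\gtrsim1$, we have $|q_0|\gtrsim1$. Hence, for small $\delta$, $q$ has no root in $\mathcal V$ and exactly $N$ roots $s_1,\dots,s_N$ in $\mathcal A$. Moreover,
$$\sum_ls_l=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal A}s\,\frac{\partial_sq}{q}\,ds=O(\delta).$$
The real parts of the $s_l$ all have the same sign, and $|s_l|\ge\varrho$. It follows that
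$$\sum_l|\operatorname{Re}(1/s_l)|\lesssim\delta.\tag{5}$$

Let $T(s)=T_\lambda(\xi s)=\partial_\mu\chi_\xi(s,1)/q(s)$. Euler's identity $s\partial_sQ+2\mu\partial_\mu Q=jQ$ gives
$$T=\frac12\Big(j-\frac{s\,\partial_sq_0}{q_0}\Big)+O(\delta)\quad\text{on }\mathcal V.\tag{6}$$
Let $f$ be the sum of the principal parts of $T$ in $\mathcal A$. The integral
$$\frac1{2\pi\mathrm i}\oint_{\partial\mathcal A}\frac{T(w)}{s-w}\,dw$$
equals $f(s)$ outside $\mathcal A$, and $f(s)-T(s)$ inside. At $s=0$, (6) gives $f(0)=N/2+O(\delta)$. By (5) and Lemma 2, $\|f\|^2\gtrsim1/\delta$.

By (6), $T$ is bounded on $\mathcal V$, and the contour can be moved within $\mathcal V$ to a distance $\gtrsim1$ from $s$. Hence $|f(s)|\lesssim1/(1+|s|)$ outside $\mathcal A$, and $|f-T|\lesssim1$ inside. Thus $\|f\|^2\le2\|T\|^2+O(1)$. For small $\delta$ we conclude that
$$\|T_\lambda\|^2=\xi\|T\|^2\gtrsim\xi\sqrt R .$$
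Lemma 1(c) now gives $R\lesssim\lambda/\xi^2=h$. ∎

*Theorem 1:* For every $m\ge1$ there is a constant $C_m$ such that, for all sufficiently large $n$, every $m$-register rule has rate
$$r\le C_m\,n^{-2m/(2m-1)}$$
for uniform gossip on $\mathbb G_n$.

*Proof:* Assume $r>0$. Let $h_0=h(\xi_0)$, and let $Z\ge1$ be the product of the ratios $R$ of the pieces with $\theta\le1$. Across a piece, $h$ is multiplied by $R^{\theta-2}$. This factor is at most $1/R$ when $\theta\le1$, equals $1$ when $\theta=2$, and is $O(1)$ otherwise by Lemma 4. Therefore $h\lesssim h_0$ on $[\xi_0,\xi_1]$, and
$$\xi_1^{-2}=h(\xi_1)\lesssim h_0/Z.$$
In particular $h_0\gtrsim1$, so each piece of slope $2$ has $R\lesssim h_0$. Multiplying the ratios of all pieces gives
$$\xi_1/\xi_0\lesssim Zh_0^{m-1}\lesssim\xi_1^2h_0^m.$$
Since $\xi_1\lesssim1$ and $h_0\lesssim\epsilon/\xi_0^2$, we obtain $\xi_0^{2m-1}\lesssim\epsilon^m$. Finally, $r\le2\xi_0$ and $\epsilon\lesssim n^{-2}$. ∎

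*Remark 1:* Theorem 1 also holds if every call adds $A_3z_l$ to the state of every node $l$, where $A_3v=0$, as in the constant-parameter momentum schemes of [8]. In the proof of Lemma 1, replace $A$ by $A+nA_3$ and give one hub–leaf edge the weight $-4$. The total weight is then zero, so (4) is unchanged and only the constant $24$ increases.

### C. Shift-Register Gossip

For the algorithm (2), Lemma 1 gives much more. We use Landau's theorem [17] in the following form: if $g$ is holomorphic in $|s|<\varrho$, omits the values $0$ and $1$, and has $g(0)\in[-\frac12,-\frac14]$, then $\varrho\,|\partial_sg(0)|$ is bounded by an absolute constant.

*Theorem 2:* There are absolute constants $c,C>0$ such that, for $1\le m\le cn$ and any real coefficients summing to $1$, the algorithm (2) has rate $r\le Cm/n^2$ for uniform gossip on $\mathbb G_n$.

*Proof:* Assume $r>0$, and let $\chi$, $\Lambda$ and $\epsilon$ be as in Lemma 1. If $\omega_1=0$, then $B=0$ and (b) fails. So $\omega_1\ne0$. With $w=1+s/2$, the polynomial $\chi$ is a constant multiple of $U(s)+\lambda w^{m-1}$, where
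$$U(s)=\frac2{\omega_1}\Big(w^m-\sum_k\omega_kw^{m-k}\Big),\qquad U(0)=0.$$
Put $\delta=\partial_sU(0)$. For $\lambda\in\Lambda$, all roots $s_l$ of $\chi(\cdot,\lambda)$ have negative real part, and
$$T_\lambda(0)=1,\qquad-\sum_l\frac1{s_l}=\frac\delta\lambda+\frac{m-1}2.$$
Since $B$ has rank one, Lemmas 1 and 2 give
$$1\le1536\sqrt\lambda\,\Big(\frac\delta\lambda+\frac{m-1}2\Big).$$
Take the largest $\lambda\in\Lambda$ with $\sqrt\lambda\le1/(1536m)$, which exists if $c$ is small. Then, with an absolute constant $c_1>0$,
$$\delta=\frac1{\omega_1}\Big(1+\sum_{k=2}^m(k-1)\omega_k\Big)\ge\frac{\sqrt\lambda}{3072}\ge\frac{c_1}m.\tag{7}$$

Let $\epsilon_1\in[3\epsilon,5\epsilon]$ be the second smallest element of $\Lambda$. In the disc $|s|<\varrho=\min(r/2,2)$, the function $f=U/w^{m-1}$ is holomorphic, and by (a) it omits $-\epsilon$ and $-\epsilon_1$. Landau's theorem applied to $g=(f+\epsilon)/(\epsilon-\epsilon_1)$ gives $\varrho\delta=O(\epsilon)$, with an absolute constant. Hence $\varrho=O(m/n^2)$. For small $c$ this forces $\varrho=r/2$. ∎

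The expression in parentheses in (7) is the one required to be nonnegative in [6, (13)].

*Remark 2:* The proofs use only the rates of the calls that involve block nodes, so Theorems 1 and 2 also hold for a symmetric $P$. To obtain one, keep those rates and spread the remaining probability $1-8/d$ of each hub evenly over the nodes that are neither hubs nor in blocks. Let these nodes call the hubs at the same rates, and otherwise call each other uniformly. This $P$ has the eigenvalue $1-\epsilon$. Hence the two-register parameter $\omega^*$ that is optimal in expectation [6, Theorem 2] tends to $2$ as $n$ grows. Then $\delta=(2-\omega^*)/\omega^*$ violates (7), so this parameter has mean-square rate $r=0$ for large $n$.

### D. A Rule Attaining the Lower Bound

Let $\Pi_\lambda$ be the spectral projection of $L$ for the interval $(0,\lambda]$. The next estimate adapts the spectral embedding argument of [18].

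*Lemma 5:* For uniform gossip on any connected graph, $\|\Pi_\lambda e_i\|^2\le8\sqrt\lambda$ for all $i$ and $\lambda>0$. Consequently $\|\Pi_\lambda b_{ij}\|^2\le32\sqrt\lambda$ and $\lambda_*\ge1/(64n^2)$.

*Proof:* Suppose $h=\|\Pi_\lambda e_i\|>0$, and let $f=\Pi_\lambda e_i/h$. Then $\|f\|=1$, $f_i=h$, $f'\mathbf 1=0$ and $f'Lf\le\lambda$. The set $V=\{j:f_j>h/2\}$ has at most $4/h^2$ elements and a nonempty complement.

Take a shortest path $i=i_0,\dots,i_{k+1}$ to that complement. All neighbors of $i_0,\dots,i_{k-1}$ are in $V$, and no node is adjacent to more than three nodes of the path. So $\sum_{l<k}d_{i_l}\le3|V|$. Also, at least a fraction $1/|V|$ of the neighbors of $i_k$ lie outside $V$. By the Cauchy–Schwarz inequality,
$$\lambda\ge\sum_{l<k}\frac{(f_{i_l}-f_{i_{l+1}})^2}{d_{i_l}}+\frac{(f_{i_k}-h/2)^2}{|V|}\ge\frac{(h/2)^2}{4|V|}\ge\frac{h^4}{64}.$$
The bound on $\lambda_*$ follows from $1\le\operatorname{tr}\Pi_{\lambda_*}\le8n\sqrt{\lambda_*}$. ∎

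Ordinary gossip therefore has rate at least $1/(128n^2)$ on every graph, and Theorem 2 limits the speedup of shift-registers on $\mathbb G_n$ to $O(m)$.

The following construction applies to any $P$, symmetric or not. Let $m\ge2$, and choose $0<\mu\le\min(\lambda_*,1)$ and $\kappa\ge1$ such that
$$\|\Pi_\lambda b_{ij}\|^2\le\kappa\sqrt\lambda\quad\text{for all edges and all }\lambda>0.\tag{8}$$
Node $i$ stores $x_i$ and $u_{i1},\dots,u_{iq}$, where $q=m-1$. The $u_{ik}$ start at zero. When $i$ calls $j$, the two nodes exchange estimates, form $\delta=x_i-x_j$, and simultaneously set
$$\begin{aligned}x_i&\leftarrow x_i-\alpha\delta+\textstyle\sum_ku_{ik},&\qquad u_{ik}&\leftarrow(1-\gamma_k)u_{ik}-\beta_k\delta,\\ x_j&\leftarrow x_j+\alpha\delta,&u_{jk}&\leftarrow u_{jk}+\beta_k\delta.\end{aligned}\tag{9}$$
This is an $m$-register rule with $A_0=0$ and $v=e_1$. It conserves $\sum_i(x_i+\sum_ku_{ik}/\gamma_k)$.

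Here $\alpha>0$ is a small absolute constant, to be fixed below, and
$$\rho=\mu^{-1/(2m-1)},\qquad\beta=\frac{\alpha^2}{\kappa^2m^4\rho},\qquad\gamma=\frac{\sqrt{\beta\mu}}4=\frac{\alpha\,\mu^{m/(2m-1)}}{4\kappa m^2}.$$
We take $\beta_q=\beta$, $\beta_k=\beta/m$ for $k<q$, and $\gamma_k=\gamma\rho^{q-k}$. The last formula also defines the auxiliary number $\gamma_0=\alpha/(4\kappa m^2\rho)$. These choices satisfy
$$\textstyle\sum_k\beta_k\le2\beta,\qquad\beta/\alpha\le\gamma_0,\qquad\gamma\le\gamma_k\le\gamma_0\le\alpha.\tag{10}$$
In the rest of this subsection, implied constants are absolute and do not depend on $\alpha$.

Along an eigenvector of $L$ with eigenvalue $\lambda$, the mean of the state obeys
$$\dot x=-\alpha\lambda x+\textstyle\sum_ku_k,\qquad\dot u_k=-\beta_k\lambda x-\gamma_ku_k.\tag{11}$$
With $\eta=\gamma/16$, define a quadratic form in the initial condition of (11) by
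$$W_\lambda(x^0,u^0)=\int_0^\infty e^{2\eta t}\Big(\lambda x^2+\sum_k\frac{u_k^2}{\beta_k}\Big)dt.$$
For $\lambda\ge\mu$, put
$$\Omega=\sqrt{\beta\lambda}\ge4\gamma,\qquad\Gamma(\lambda)=\alpha\lambda+\lambda\sum_{k=1}^q\frac{\beta_k\gamma_k}{\gamma_k^2+\Omega^2}\le\alpha\lambda+\Omega.$$
These play the roles of the frequency and the damping of the mode.

*Lemma 6:* For $\lambda\ge\mu$, the form $W_\lambda$ is finite, and for all $c\in\mathbb R^q$,
$$W_\lambda\big(\alpha,(\beta_k)\big)\lesssim\alpha+\frac\beta{\Gamma(\lambda)},\qquad W_\lambda\Big(\sum_kc_k,(-\gamma_kc_k)\Big)\lesssim\alpha\sum_k\frac{c_k^2}{\beta_k},\qquad W_\lambda(1,0)\lesssim\frac1\alpha.$$
The last two bounds also hold for $\lambda=0$.

*Proof:* We have $W_0=\sum_k(u_k^0)^2/(2\beta_k(\gamma_k-\eta))$, which with (10) settles the case $\lambda=0$. For $\lambda\ge\mu$, put
$$Y(s)=\alpha+\sum_k\frac{\beta_k}{s+\gamma_k},\qquad\Phi(s)=s+\lambda Y(s),\qquad w(s)=\lambda\sum_k\frac{\beta_k}{|s+\gamma_k|^2}.$$
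The Laplace transform of the solution of (11) is
$$\hat x=\frac1\Phi\Big(x^0+\sum_k\frac{u_k^0}{s+\gamma_k}\Big),\qquad\hat u_k=\frac{u_k^0-\beta_k\lambda\hat x}{s+\gamma_k}.$$
For $s=\sigma+\mathrm i\xi$,
$$\operatorname{Im}\Phi=\xi(1-w),\qquad\operatorname{Re}\Phi=\sigma+\alpha\lambda+\lambda\sum_k\frac{\beta_k(\sigma+\gamma_k)}{|s+\gamma_k|^2}.\tag{12}$$
A zero of $\Phi$ with $\sigma\ge-\eta$ would have $\sigma<0$. It would also have $w\ge1$, since either $w=1$, or $\xi=0$ and $w\ge\Omega^2/\gamma^2$. But then $\operatorname{Re}\Phi\ge2\sigma+\gamma>0$. So there is no such zero, and $W_\lambda$ can be computed by Parseval's identity on the line $\sigma=-\eta$.

On this line, let $\zeta=|s+\gamma|$. Then $|s|\le\zeta\le|s+\gamma_k|$ and $\Omega^2/\zeta^2\le w\le2\Omega^2/\zeta^2$. We distinguish three ranges.

1) *$|\xi|\le\Omega/4$.* Here $\zeta^2\le\Omega^2/8$. All terms of $Y$ lie in one quadrant, so $|Y|^2\ge\alpha^2+\beta^2/\zeta^2$. Thus $\lambda|Y|\ge8|s|$, and $|\Phi|\ge\lambda|Y|/2\gtrsim\alpha\lambda+\Omega$.

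2) *$\Omega/4\le|\xi|\le2\Omega$.* Here $w\ge1/5$, so the last term of $\operatorname{Re}\Phi$ in (12) is at least $3\eta$. Hence $\operatorname{Re}\Phi\gtrsim\Gamma$. As a function of $|\xi|$, $w$ decreases with slope $\gtrsim1/\Omega$ in modulus, and it equals $1$ at a point $\xi_*$ of this range. Thus $|\Phi|\gtrsim\Gamma+\big||\xi|-\xi_*\big|$.

3) *$|\xi|\ge2\Omega$.* Here $w\le1/2$ and $\operatorname{Re}\Phi\ge\alpha\lambda-\eta$, so $|\Phi|\gtrsim|\xi|+\alpha\lambda$.

These bounds imply
$$\int\frac{d\xi}{|\Phi|^2}\lesssim\frac1\Gamma,\qquad\int\frac{\lambda|Y|^2}{|\Phi|^2}d\xi\lesssim\alpha+\frac\beta\Gamma,\qquad\int\frac{\lambda(1+w)}{|\Phi|^2}d\xi\lesssim\frac1\alpha.\tag{13}$$
The first follows by direct integration. For the other two, in ranges 2 and 3 combine the first with $\lambda|Y|^2\lesssim\alpha^2\lambda+\beta$, $w\le32$ and $\Gamma\ge\alpha\lambda$. In range 1, the second integral is $\lesssim\Omega/\lambda\le\alpha+\beta/(\alpha\lambda+\Omega)$. In that range $w\ge1$, so the third integrand is $\lesssim\beta/(\alpha^2\xi^2+\beta^2)$, whose integral over $\mathbb R$ is $\pi/\alpha$.

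For the first initial condition, $\hat x=Y/\Phi$ and $\hat u_k=\beta_ks/((s+\gamma_k)\Phi)$. So $|\hat u_k|\le\beta_k/|\Phi|$, and (13) gives the first bound. For any initial condition, the formula for $\hat u_k$ gives
$$W_\lambda\lesssim\int\lambda(1+w)|\hat x|^2d\xi+\sum_k\frac{(u_k^0)^2}{\beta_k\gamma_k}.$$
For the second initial condition, $|\Phi\hat x|^2=|\sum_kc_ks/(s+\gamma_k)|^2\le2\beta\sum_kc_k^2/\beta_k$. For the third, $\Phi\hat x=1$. The remaining bounds now follow from (13) and (10). ∎

*Theorem 3:* There are absolute constants $\alpha,C>0$ such that, for every $P$, every $m\ge2$, and all $\mu,\kappa$ as above, the rule (9) has rate
$$r\ge\frac\gamma8=\frac{\alpha\,\mu^{m/(2m-1)}}{32\,\kappa m^2}.$$
It computes the average, and
$$E\|x(t)-x_{\rm ave}\mathbf 1\|^2\le C\mu^{-1/2}e^{-\gamma t/8}\|x(0)-x_{\rm ave}\mathbf 1\|^2.\tag{14}$$

*Proof:* Let $\phi_l$ be an orthonormal eigenbasis of $L$, with eigenvalues $\lambda_l$. We first show that for every edge,
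$$\sum_{\lambda_l>0}(\phi_l'b_{ij})^2\frac\beta{\Gamma(\lambda_l)}\le3\alpha.\tag{15}$$
Let $\nu$ be the measure with mass $(\phi_l'b_{ij})^2$ at $\Omega=\sqrt{\beta\lambda_l}$. By (8) and integration by parts,
$$\nu((0,t])\le\frac{\kappa t}{\sqrt\beta},\qquad\int_{\Omega\ge t}\frac{d\nu}{\Omega^2}\le\frac{2\kappa}{t\sqrt\beta}.$$
For $\gamma_k/\sqrt\rho\le\Omega\le\gamma_k\sqrt\rho$ with $1\le k\le q$, keep only the $k$th summand of $\Gamma$. This gives $1/\Gamma\le m(\gamma_k/\Omega^2+1/\gamma_k)$. For $\Omega\ge\gamma_0/\sqrt\rho$, use $1/\Gamma\le1/(\alpha\lambda)\le\gamma_0/\Omega^2$. These $m$ ranges cover the support of $\nu$, and each contributes at most $3m\kappa\sqrt{\beta\rho}=3\alpha/m$. This proves (15).

Write $u_k=(u_{1k},\dots,u_{nk})'$, and define
$$W(z)=\sum_lW_{\lambda_l}\big(\phi_l'x,(\phi_l'u_k)\big),\qquad Q(z)=x'Lx+\sum_k\frac{\|u_k\|^2}{\beta_k}.$$
Along the mean dynamics, $\dot W=-2\eta W-Q$. Let $J_{ij}z$ be the jump of $z$ when $i$ calls $j$. Since $W$ is quadratic,
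$$\frac d{dt}E\,W=E\Big[-2\eta W-Q+\sum_{i,j}p_{ij}W(J_{ij}z)\Big].$$
By (9),
$$J_{ij}z=-(x_i-x_j)\,b_{ij}\otimes\big(\alpha,(\beta_k)\big)+e_i\otimes\Big(\sum_ku_{ik},(-\gamma_ku_{ik})\Big).$$
Lemma 6 and (15) therefore give
$$W(J_{ij}z)\lesssim\alpha\Big((x_i-x_j)^2+\sum_k\frac{u_{ik}^2}{\beta_k}\Big).$$
The rows of $P$ sum to $1$, so $\sum p_{ij}W(J_{ij}z)\lesssim\alpha Q$. Fix $\alpha\le1$ small enough that this sum is at most $Q$. Then
$$E\,W(z(t))\le e^{-2\eta t}W(z(0)).$$
The form $W$ vanishes only on multiples of $\mathbf 1\otimes e_1\in\mathcal K$. Hence $r\ge2\eta=\gamma/8$.

For (14), we may assume $x_{\rm ave}=0$. Lemma 6 gives $W(z(0))\lesssim\|x(0)\|^2/\alpha$. In a mode with $\lambda>0$, (11) gives
$$(x^0)^2=-2\int_0^\infty x\dot x\,dt\le\big(2\alpha+\sqrt{2\beta/\lambda}\big)W_\lambda\lesssim(\alpha+\beta/\gamma)W_\lambda.$$
In the mode $\lambda=0$, the conservation law gives $x=-\sum_ku_k/\gamma_k$, so $x^2\le(4\beta/\gamma)W_0$. Thus $\|x\|^2\lesssim(\alpha+\beta/\gamma)W(z)$ along the trajectory. Finally, $1+\beta/(\alpha\gamma)\le1+\rho^{m-1}\le2\mu^{-1/2}$ by (10). ∎

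*Theorem 4:* For every fixed $m\ge1$,
$$\tau_m(n)=\Theta\big(n^{2m/(2m-1)}\big).$$
For each $n$ and $m$, a single rule, which uses no clock and sends one number each way per call, computes the average with $1/r=O(m^2n^{2m/(2m-1)})$ under uniform gossip on all connected $n$-node graphs. The implied constant in this upper bound is absolute.

*Proof:* The lower bound is Theorem 1. For $m\ge2$, apply Theorem 3 with $\kappa=32$ and $\mu=1/(64n^2)$, as Lemma 5 permits. For $m=1$, use ordinary gossip and Lemma 5. ∎

Since $\lambda_*\ge1/(64n^2)$ on $\mathbb G_n$, Theorem 1 has one more consequence.

*Corollary:* There are no fixed $m$ and $c>0$ such that every connected graph with uniform gossip admits an $m$-register rule of rate at least $c\sqrt{\lambda_*}$.

## IV. CONCLUSIONS AND FUTURE WORKS

For uniform gossip with a common linear time-invariant rule, the optimal worst-case exponent with $m$ registers is $2m/(2m-1)$. Every added register lowers it, and no fixed number brings it down to the synchronous value $1$. How the registers are used also matters, since a shift-register of fixed length leaves the exponent at $2$.

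Several questions remain. With $m=\lceil\log n\rceil$, Theorem 4 gives a time constant $O(n\log^2n)$, but our lower bound has a constant depending on $m$ and does not determine the logarithmic factor. The lower bounds concern mean-square convergence from arbitrary register contents. They do not address almost sure rates, or rules that are stable only from a special initialization. Nor do they cover nonlinear rules, or coefficients that vary with the node, the link or the time.
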